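# A Square-Root Law for Online Data Migration under Storage Prices and Discounted Network Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cloud Storage Providers (CSPs) may charge less for a transfer between their own data centers than for any other outgoing traffic. This discount lowers the cost of every schedule, but it can be worth far more to a user who knows the future workload. We determine how much more. We consider an object of fixed size that pays only storage and network charges, has no latency constraint, and may be relayed through other data centers when it migrates. Let $\delta$ bound the ratio of a list out-network price to the corresponding reduced price. For one replica, the optimal randomized competitive ratio over all price lists is $(1+o(1))\sqrt{\delta/2}$ as $\delta\to\infty$. For any number of replicas it is $\Theta(\sqrt\delta)$, and a deterministic algorithm achieves $8(\sqrt\delta+1)$. These bounds depend neither on the number of data centers nor on the spread of their prices. For one replica we also determine, up to constant factors, the effect of look-ahead and of the number of providers. All ratios are against an oblivious adversary and allow an additive constant independent of the workload.

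**Index Terms**—Cloud Storage, Data Migration, Reduced Out-Network Cost, Competitive Ratio, Online Algorithm

## 1 Introduction

A CSP bills a stored object for the space it occupies and for the bytes that leave its data center (DC). Reads and migrations are both outgoing traffic, so one price normally governs both. The exception is a migration between two DCs of the same CSP. In the 2015 prices collected by Mansouri, Toosi and Buyya [1], Amazon charges 0.09 dollars per GB in general and 0.02 between its own DCs, a factor of 4.5.

Mansouri et al. point out that this *reduced out-network cost* changes where an object should be placed. Their online guarantees, however, are stated through a different quantity, the ratio $\gamma$ between the residential costs of the most and least expensive DCs. They give $2\gamma-1$ without future information and $1+\gamma/w$ with a window of $w$ time slots. The discount appears in neither.

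This leaves a natural question: *how much does a same-provider discount raise the cost of not knowing the future?* An algorithm that ignores a discount factor $\delta$ may lose a factor $\delta$. We show that when only storage and network charges apply, the unavoidable loss is of order $\sqrt\delta$, however large $\gamma$ is. Our **contributions**, all in the model of Section 3, are as follows.

- First, we give a deterministic algorithm with competitive ratio (CR) $8(\sqrt\delta+1)$ for any number $r$ of replicas.
- Second, for $r=1$ we give a randomized algorithm with CR $\sqrt{\delta/2}+\mathcal O(\delta^{23/48})$. We prove a lower bound of $\sqrt{\delta/2}-\frac14$, so the leading constant is optimal. This is the main result.
- Third, we show that the lower bound survives any fixed window of time slots, whereas a window measured in read volume does help. For $r=1$ we also find the optimal order of the randomized CR with at most $P$ providers.

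TABLE 1: The optimal randomized CR. Logarithms are to base 2.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Any $r$ | $\sqrt{\delta/2}-\frac14$ | $8(\sqrt\delta+1)$, deterministic |
| $r=1$ | $\sqrt{\delta/2}-\frac14$ | $\sqrt{\delta/2}+\mathcal O(\delta^{23/48})$ |
| $r=1$, window of read volume $w$ | $\frac{1+w}{w+7/\sqrt\delta}$ | $1+\frac1w$ |
| $r=1$, at most $P$ providers | $\Omega(\min\{\sqrt\delta,\log(2P\log2\delta)\})$ | the same order |

## 2 Related Work

Earlier work bears on ours in four ways.

**Online migration in clouds.** We take our cost terms from [1]. Zhang et al. [2] study a related problem of moving data into a cloud. Zuo et al. [3] obtain a CR of at most 3 for replication with unequal storage prices, a single transfer price and a variable number of copies. Arora et al. [4] distinguish migrations inside and across providers, but their access costs are latencies rather than network prices. None of these works bounds the CR in terms of the discount.

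**Metrical task systems.** For $r=1$ our problem is a task system with two kinds of request, storing and reading. General systems with $N$ states have deterministic CR $2N-1$ [5], and randomized CR $\mathcal O(\log N)$ on trees of bounded depth [6]. The closest work is by Bubeck and Rabani [7]. They show that two request types already force $\Omega(N)$ deterministically on two-level trees, and $\Omega(\log N)$ with randomization. Gan et al. [8] continue this line for service systems. Our bounds avoid any dependence on $N$ because reading and moving are priced within a factor $\delta$ of each other. Our lower bounds borrow from [7] the use of two opposed geometric price scales to hide a target.

**Multislope ski rental.** With no reads and no discount, the problem is essentially non-additive multislope ski rental [9], [10]. Its deterministic ratio was recently shown to tend to 4 [11]. Power management with several sleep states is a close relative [12]. Our deterministic algorithm restarts the doubling rule of [9]. The new elements are the choice of restart points and the analysis under a discount.

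**Combining strategies and randomizing horizons.** We combine online strategies by the method of Blum and Burch [13], with the redrawing rule of Geulen et al. [14]. Frames with a random offset come from fixed horizon control [15], [2], [1]. We measure frames in read volume instead of time. The main new tool is Lemma 4, which replaces an arbitrarily large price list by polynomially many strategies in $\delta$ and loses only the optimal leading factor.

## 3 System Model and Problem Definition

### 3.1 Challenges and Objectives

An informal example shows where the square root comes from. Suppose each provider has a *hot* DC with out-network price 1 and a *cold* DC with cheaper storage and out-network price $H$. A volume $V$ is read between two long idle periods.

A user who knows the future picks a provider whose two storage prices both suit the workload, and moves inside it at the discount. This costs about $V+H/\delta$. A user who cannot identify that provider either stays cold and pays $HV$, or changes provider twice and pays about 2. The ratio

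$$\frac{\min\{2,HV\}}{V+H/\delta}$$

has maximum $\sqrt{\delta/2}$. Our objective is to show that this loss can be forced, and that for one replica no price list is asymptotically worse.

### 3.2 Preliminaries

**Definition 1.** (Price List): Each DC $d$ in a finite set $D$ belongs to a provider. It has a storage price $S(d)>0$, an out-network price $O(d)>0$, and a reduced price $R(d)$ with
$$O(d)/\delta\le R(d)\le O(d).$$
We write $\sigma=\sqrt\delta$ and use $\mathcal O(\cdot)$ for bounds with absolute constants.

**Definition 2.** (Residential Cost): The object has size 1, and a volume $\lambda(t)\ge0$ is read in slot $t$. In each slot the object occupies a *placement* $A$ of $r$ distinct DCs and pays
$$\sum_{d\in A}S(d)+\lambda(t)\min_{d\in A}O(d).$$

**Definition 3.** (Migration Cost): Between slots, any finite sequence of copies may be made, including temporary ones. A copy from $d$ costs $R(d)$ within a provider and $O(d)$ otherwise. Deletion is free. For $r=1$, a migration is thus a sequence of *hops*.

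Compared with [1], we omit per-request fees, latency constraints and changes of size, and we allow arbitrary relays. Propagation of writes at the list price of the cheapest replica is covered by adding $r-1$ times the written volume to $\lambda(t)$. Discounted propagation is not covered.

**Definition 4.** (Exit Price): Let $m(d)$ be the lowest out-network price in the provider of $d$, and let
$$e(d)=\min\{O(d),\,R(d)+m(d)\}.$$
A copy in $d$ can reach any DC at cost at most $e(d)$. Conversely, every chain of copies from $d$ that leaves the provider costs at least $e(d)$.

### 3.3 Optimization Problem

An online algorithm knows the price list and chooses the placement for slot $t$ after seeing $\lambda(t)$. Its cost $C_{ALG}$ is the sum of its residential and migration costs. The minimum offline cost is $C_{OPT}$.

**Definition 5.** (Competitive Ratio): An algorithm is *$c$-competitive* if $E[C_{ALG}]\le c\,C_{OPT}+b$ for every workload, where $b$ does not depend on the workload. The *optimal CR* is the supremum, over price lists satisfying Definition 1, of the best ratio achievable by a randomized algorithm.

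The additive constant is standard for task systems but is absent in [1]. Below, $b$ denotes any such constant.

**Definition 6.** (Look-ahead): With a *slot window* $\ell$, the algorithm also sees the next $\ell$ slots. With a *volume window* $w>0$, it sees up to the first slot $t'$ with $\lambda(t+1)+\dots+\lambda(t')\ge w$, or to the end of the workload if there is none.

## 4 Decomposing the Optimal Offline Cost

We treat time as continuous and spread the reads of each slot evenly over it. The following folklore fact (see [6, Lemma 2.1]) permits this.

**Lemma 1.** *An algorithm that migrates inside slots can be turned into one that migrates only between slots, with the same information and no greater cost.*

Given $\theta>0$ and an offset $U\in(0,\theta]$, we *cut* the time axis at the first instants when the cumulative read volume reaches $U,U+\theta,U+2\theta,\dots$. The resulting intervals are *frames of volume $\theta$*. The first and last may contain less volume.

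For $r=1$, a *route* $Y$ is a schedule for an initial part of a frame, starting in a DC $d_0$ of its choice. Its hops divide it into *stays*, possibly of zero duration. For $\varepsilon\in(0,1]$, its *padded cost* is

$$L(Y)=\mathrm{cost}(Y)+\varepsilon\theta\,O(d_0)+\varepsilon\sum_{\text{hops into }d}R(d)+\varepsilon\sum_{\substack{\text{hops into }d\text{ from}\\ \text{another provider}}}m(d).\tag{1}$$

The padding charges in advance a small part of what the route will later owe.

Let $X(t)$ be the least padded cost of a route up to time $t$. The minimum exists because hop costs are bounded away from zero and hop times range over a compact set. The function $X(t)$ is positive, continuous, increasing and known online. Let $X$ be its value at the end of the frame.

For an integer $j$, *epoch $j$* is the part of the frame where $2^{j-1}<X(t)\le2^j$. Summing over the nonempty epochs gives
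$$\sum_j2^j\le4X.\tag{2}$$

**Lemma 2.** *Let $U$ be uniform in $(0,\theta]$.*

*(a) For any fixed schedule, the expected sum over all cuts of its current read price $\min_{d\in A}O(d)$ is $1/\theta$ times its total read cost.*

*(b) For $r=1$, $E\big[\sum_{\text{frames}}X\big]\le(1+2\varepsilon)C_{OPT}+b$.*

*Proof.* Both lemmas are proved in Appendix A. □

## 5 Online Algorithms

### 5.1 The Deterministic Online Algorithm

Restarting often wastes money on changes of provider, and restarting rarely wastes it on expensive reads. Frames of volume $1/\sigma$ balance the two losses.

Let $Z$ consist of the $r-1$ DCs with the lowest storage prices, and let $z$ be the next cheapest. Put $A(d)=Z\cup\{d\}$ for $d\notin Z$, and $A(d)=Z\cup\{z\}$ otherwise. The storage price $\bar S(d)$ of $A(d)$ is the lowest among placements containing $d$. Going from $A(d)$ to any $A(d')$ requires at most one new replica, so it costs at most $e(d)$. Define

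$$F(T)=\min_{d\in D}\big\{\bar S(d)\,T+e(d)+O(d)/\sigma\big\}.\tag{3}$$

**Algorithm 1: Restarted Doubling**

1. For each integer $j$ with $2^j>F(0)$, let $T_j$ solve $F(T_j)=2^j$, and let $d_j$ attain the minimum in (3) at $T_j$.
2. Use frames of volume $1/\sigma$ with offset $1/\sigma$.
3. When time $T$ has elapsed in the current frame, hold $A(d_j)$ for the least $j$ with $T\le T_j$.

**Lemma 3.** *Let $s_i$ and $g_i$ be the storage and network costs of an optimal schedule in frame $i$. If frame $i$ has duration $T$ and frame $i+1$ has full volume, then*
$$F(T)\le s_i+(\sigma+1)(g_i+g_{i+1}).$$

**Theorem 1.** *For every $r$, Algorithm 1 is $8(\sqrt\delta+1)$-competitive.*

*Proof.* See Appendix B for both statements. □

### 5.2 The Randomized Online Algorithm

In this subsection $r=1$, and we set
$$n=\delta^{1/24},\qquad\varepsilon=1/n,\qquad\theta=n^{-8}.$$
Since $\sigma=n^{12}$, a loss of $\mathcal O(n^{11})$ times the offline cost is of lower order.

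For a budget $B>0$ we define a family $\mathcal E(B)$ of deterministic online strategies. In this definition, all prices are measured in units of $B$.

The strategy *Shuttle$(a,z)$* waits in DC $a$ until the storage cost of the wait reaches 2. It then moves to $z$, remains there until a further volume $n^{-19}$ has been read, returns to $a$, and repeats.

For each integer $1\le\mu\le\lceil n^9\rceil$, let
$$D_\mu=\{d:R(d)\le n,\ m(d)\le\mu\}.$$
Let $z_\mu$ have the lowest storage price in $D_\mu$. Let $a_\mu$ have the lowest storage price among the $d\in D_\mu$ with $O(d)\le n^{19}$. The family contains the following strategies, whenever the DCs they name exist.

- **Static.** Remain in the DC with the lowest storage price among those with $O(d)\le n^9$.
- **Roaming**, one for each $\mu$. Run Shuttle$(a_\mu,z_\mu)$.
- **Loyal**, one for each $\mu$ and each integer $1\le y\le\lceil n^{25}\rceil$. Consider the pairs $a,z\in D_\mu$, possibly equal, that share a provider and satisfy $S(a)\le S(a_\mu)$ and $O(a)\le y$. Run Shuttle$(a,z)$ for a pair minimizing $S(z)$.

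There are at most $7n^{34}$ strategies. In the original units, every DC they use has $e(d)\le3n^9B$. Roaming and loyal strategies correspond to the two options in Section 3.1.

**Lemma 4.** *Let $Y$ be a route with $L(Y)\le B$, and let $J$ be a time interval covered by $Y$. Some strategy in $\mathcal E(B)$, started at the beginning of $J$, pays at most*
$$\sqrt{\delta/2}\;\mathrm{cost}_J(Y)+\mathcal O(n^{11})B$$
*during $J$, where $\mathrm{cost}_J(Y)$ is the cost of $Y$ during $J$.*

**Lemma 5** (after [13], [14])**.** *Suppose $K$ deterministic online strategies use only DCs with $e(d)\le\Delta$. They can be combined online at expected cost at most $(1+\varepsilon)(C_{\min}+\Delta\varepsilon^{-1}\ln K)$, where $C_{\min}$ is the cost of the best one. This excludes the move into the first DC.*

**Algorithm 2: Roam or Stay**

1. Use frames of volume $\theta$ with a uniformly random offset.
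2. In each frame, maintain $X(t)$ and the current epoch.
3. In epoch $j$, start the strategies of $\mathcal E(\sqrt n\,2^j)$ afresh and follow their combination from Lemma 5.

**Theorem 2.** *For $r=1$, Algorithm 2 has CR at most $\sqrt{\delta/2}+\mathcal O(\delta^{23/48})$.*

*Proof.* See Appendix C for Lemmas 4 and 5 and the theorem. □

### 5.3 The Algorithm with a Volume Window

A volume window $w$ reveals a whole frame of volume $w$ as soon as that frame begins.

**Algorithm 3: Fixed Horizon in Volume**

1. Use frames of volume $w$ with a uniformly random offset.
2. For each frame, find a schedule with a freely chosen initial placement that minimizes its cost plus $r$ times the read price of its final placement.
3. Move to that initial placement and follow the schedule.

**Theorem 3.** *With a volume window $w$, Algorithm 3 is $(1+r/w)$-competitive for every $\delta$.*

*Proof.* See Appendix D. □

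## 6 Performance Limits

We evaluate the algorithms by proving lower bounds for all online algorithms.

### 6.1 Settings

*Price list.* Fix integers $k\ge2$, $N\ge1$ and a large $Q$. Put
$$P=k^{(k+2)N},\qquad H=\sqrt{2\delta},\qquad V=\sqrt{2/\delta}.$$
Each provider $p=1,\dots,P$ owns two DCs:

- a hot DC with $O=1$ and $S=2Q^{p-P-1}$;
- a cold DC with $O=H$ and $S=2Q^{-P-p}$.

Providers $P+1,\dots,P+r-1$ own only a cold DC, priced by the same formulas. All DCs have $R=O/\delta$.

*Workload.* The workload is a long sequence of independent *phases*. Each phase draws a hidden provider $h$ uniformly from $I_0=\{1,\dots,P\}$. Step $j$ divides $I_{j-1}$ into $k$ equal intervals, and $I_j$ is the one containing $h$. There are two kinds of step:

- an *idle* step has $Q^{P+\min I_j-1}$ slots without reads;
- a *busy* step has $Q^{P-\max I_j}$ slots that share a volume $V/k$ equally.

A *round* consists of one idle step, $k$ busy steps and another idle step. A phase has $N$ rounds.

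### 6.2 Results

#### 6.2.1 The Effect of the Discount

**Theorem 4.** *For every $r\ge1$ and $\delta\ge1$, the optimal CR is at least $\sqrt{\delta/2}-\frac14$. This remains true with any fixed slot window.*

*Proof.* See Appendix E. □

Together with Theorems 1 and 2, this shows that the optimal CR is $\Theta(\sqrt\delta)$ uniformly in $r$, and is $(1+o(1))\sqrt{\delta/2}$ for $r=1$.

#### 6.2.2 The Effect of a Volume Window

**Theorem 5.** *For every $r$, the optimal CR with a volume window $w$ is at least $(1+w)/(w+7/\sqrt\delta)$.*

*Proof.* See Appendix E. □

For $r=1$, Theorems 1, 3 and 5 give an optimal CR of $\Theta(\min\{\sqrt\delta,1+1/w\})$. For fixed $w$, it tends to exactly $1+1/w$ as $\delta\to\infty$.

#### 6.2.3 The Effect of the Number of Providers

The construction above uses many providers. For one replica this is unavoidable.

**Theorem 6.** *For $r=1$ and no look-ahead, the optimal CR over price lists with at most $P$ providers is*
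$$\Theta\big(\min\{\sqrt\delta,\ \log(2P\log2\delta)\}\big).$$

*Proof.* See Appendix F. □

## 7 Conclusions and Future Work

When a fixed-size object pays only storage and network charges, the same-provider discount determines the order of the worst-case CR. The dependence is a square root, with leading constant $1/\sqrt2$ for one replica and randomized algorithms. These results concern the worst price list. On lists with a small spread, such as the one used in [1], they do not improve the numerical guarantees.

We have not determined the leading constant for deterministic algorithms or for $r\ge2$. It is also open whether the square-root law survives discounted propagation of writes.

## Appendix A: Proof of Lemmas 1 and 2

**Lemma 1.** When a slot is revealed, simulate the algorithm to the end of that slot. Follow its moves up to the visited placement with the lowest residential cost for the slot, and serve the whole slot there. Make the remaining moves before the next slot. Neither kind of cost increases. □

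**Lemma 2.** (a) Let $f(x)$ be the read price of the schedule when the cumulative volume is $x$, with $f=0$ beyond the total volume. Then
$$E\sum_{i\ge0}f(U+i\theta)=\frac1\theta\int_0^\infty f(x)\,dx,$$
and the integral is the read cost.

(b) Restrict an optimal schedule to each frame and sum (1) over the frames. The first terms add up to at most $C_{OPT}$. By (a), the second terms add up in expectation to at most $\varepsilon$ times the read cost, plus a constant for the first frame.

Every hop into a DC $d$, except the last, is followed by a hop out of $d$ costing at least $R(d)$. Every entry into a provider, except the last, is followed by an exit costing at least $m(d)$. Hence each of the last two terms of (1) totals at most $\varepsilon$ times the migration cost, plus a constant. □

## Appendix B: Proof of Lemma 3 and Theorem 1

**Lemma 3.** Let $A$ have the lowest storage price among the placements of the optimal schedule in frame $i$. Then $\bar S(d)T\le s_i$ for every $d\in A$.

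Consider the period from an instant of frame $i$ at which $A$ is held to the end of frame $i+1$. Let $W$ and $G$ be the read and migration costs in this period, so that $W+G\le g_i+g_{i+1}$. The period contains volume at least $1/\sigma$. Hence some DC $x$ that serves reads in it has $O(x)\le\sigma W$. Trace the replica in $x$ back through a chain of copies to some $d\in A$.

If the chain is empty, then $d=x$ and $e(d)+O(d)/\sigma\le(\sigma+1)W$.

Otherwise $R(d)\le G$, so $O(d)/\sigma\le\sigma G$. If the chain leaves the provider, then $e(d)\le G$. If it does not, then $e(d)\le R(d)+O(x)\le G+\sigma W$.

In every case $e(d)+O(d)/\sigma\le(\sigma+1)(W+G)$. Substituting $d$ in (3) proves the lemma. □

**Theorem 1.** Within a frame, the period spent in $A(d_j)$ lasts at most $T_j$ and contains volume at most $1/\sigma$. Including the move that ends it, this period costs at most $F(T_j)=2^j$. In a frame of duration $T$, the last index used satisfies $2^{j-1}\le F(T)$. The frame therefore costs at most $4F(T)$.

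Apply Lemma 3 to all frames except the last two. For those two, use $F(T)\le s_i+\max_d\{e(d)+O(d)/\sigma\}$. Summing gives
$$C_{ALG}\le4\sum_is_i+8(\sigma+1)\sum_ig_i+b\le8(\sigma+1)C_{OPT}+b.\qquad\square$$

## Appendix C: Proof of Lemmas 4 and 5 and Theorem 2

**Lemma 4.** Scale prices so that $B=1$. By (1), $\mathrm{cost}(Y)\le1$ and $O(d_0)\le n^9$. Let $\Lambda\le n^{-8}$ be the volume read during $J$.

If $Y$ has no hop, the static strategy pays at most 1 for storage and $n$ for reads, which suffices. Assume from now on that $Y$ has a hop.

*Step 1: the DCs on $Y$.* Every DC on $Y$ has $R(d)\le n$. For $d_0$ this holds because the first hop costs at most 1, and for the others it follows from (1).

Let $m^*$ be the largest $m(d)$ on $Y$. If $Y$ uses one provider, then $m^*\le O(d_0)\le n^9$. If it uses several, then $m^*\le n$, because leaving the first provider costs at most 1 and (1) charges for entering the others.

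Put $\mu=\lceil m^*\rceil$. All DCs on $Y$ lie in $D_\mu$, and $a_\mu$ exists because $d_0$ is a candidate for it. Every DC in $D_\mu$ has $O(d)\le\delta n=n^{25}$.

*Step 2: deep stays.* Call a stay of $Y$ *deep* if its DC $d$ has $S(d)<S(a_\mu)$. The choice of $a_\mu$ then forces $O(d)>n^{19}$. This has two consequences:

- less than $n^{-19}$ volume is read during a deep stay;
- a hop that ends a deep stay costs at least $O(d)/\delta>n^{-5}$.

Let $\nu$ be the number of deep stays ended by a hop in $J$. Then $\nu\le n^5$.

*Step 3: the cost of a shuttle.* Consider Shuttle$(a,z)$ on $J$, where $a,z\in D_\mu$, $S(a)\le S(a_\mu)$, and $S(z)$ is at most every storage price on $Y$.

A completed wait costs 2 in storage at $a$, whereas $Y$ pays at most 1 in total. So $Y$ spends positive time in a deep stay during every completed wait. Consecutive waits are separated by volume $n^{-19}$, so no deep stay meets two waits. All of these stays except possibly the last end within $J$. Hence at most $\nu+1$ waits are completed.

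The shuttle therefore pays at most:

- $2(\nu+2)$ for storage at $a$, and 1 for storage at $z$;
- $O(a)\Lambda$ for reads at $a$, and $(\nu+1)n^{25}n^{-19}$ for reads at $z$;
- $2(\nu+1)(n+\mu)$ for moves, or $2(\nu+1)n$ if $a$ and $z$ share a provider.

*Step 4: roaming.* Step 3 applies to Shuttle$(a_\mu,z_\mu)$. Since $O(a_\mu)\Lambda\le n^{11}$ and $\mu\le m^*+1$, this strategy costs at most
$$2m^*\nu+\mathcal O(n^{11}).\tag{4}$$
This proves the lemma if $\nu=0$. It also does so if $Y$ uses several providers, since then $m^*\nu\le n^6$.

*Step 5: loyalty.* Suppose now that $Y$ uses one provider and $\nu\ge1$. Let $y^*$ be the lowest out-network price among its deep stays, and put $y=\lceil y^*\rceil$.

The DC attaining $y^*$ and the DC on $Y$ with the lowest storage price form an eligible pair for the loyal strategy with parameters $(\mu,y)$. So that strategy exists and meets the conditions of Step 3. It costs at most
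$$y^*\Lambda+\mathcal O(n^{11}).\tag{5}$$

During $J$, the route $Y$ pays at least $m^*\Lambda$ for reads and at least $\nu y^*/\delta$ for hops. By the inequality of arithmetic and geometric means,
$$\min\{2m^*\nu,\ y^*\Lambda\}\le\sqrt{2\delta\cdot m^*\Lambda\cdot\frac{\nu y^*}{\delta}}\le\sqrt{\frac\delta2}\Big(m^*\Lambda+\frac{\nu y^*}{\delta}\Big)\le\sqrt{\frac\delta2}\,\mathrm{cost}_J(Y).$$
The smaller of (4) and (5) is thus within the claimed bound. □

**Lemma 5.** Let $\beta=\varepsilon/\Delta$, and let $C_i$ be the cost of strategy $i$ so far. Put $\Phi=\sum_i\exp(-\beta C_i)$ and $p_i=\exp(-\beta C_i)/\Phi$.

Begin by following a uniformly random strategy. While following strategy $i$, redraw from $p$ at rate $\beta$ per unit increase of $C_i$, and move to the DC of the strategy drawn. When a strategy $i$ makes a move, stop the clock and raise $C_i$ gradually by the cost of that move. Execute the move afterwards only if $i$ is then being followed.

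Differentiation gives
$$dp_i=-\beta p_i\,dC_i+\beta p_i\sum_lp_l\,dC_l.$$
This is also the forward equation of the redrawing process, so the followed strategy always has distribution $p$.

While a move of strategy $i$ is processed, $p_i$ only decreases. Hence the expected cost apart from redraws is at most
$$\int\sum_ip_i\,dC_i=\frac{\ln K-\ln\Phi_{\rm end}}{\beta}\le C_{\min}+\frac{\ln K}{\beta}.$$
The expected number of redraws is $\beta$ times the same integral, and each costs at most $\Delta$. □

**Theorem 2.** Fix a frame. Let $J$ be its epoch $j$, and put $B_j=\sqrt n\,2^j$. Let $Y$ be any route covering $J$ with $L(Y)\le B_j$.

Apply Lemmas 4 and 5 with $\Delta=3n^9B_j$ and $K\le7n^{34}$. Including the move that ends the epoch, its expected cost is at most
$$\sqrt{\delta/2}\;\mathrm{cost}_J(Y)+\mathcal O(n^{11})B_j.\tag{6}$$
Here the factor $1+\varepsilon$ has been absorbed using $\varepsilon\sigma\,\mathrm{cost}_J(Y)\le n^{11}B_j$.

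For every epoch with $B_j\ge X$, take $Y$ to be one fixed optimal route for the whole frame. The terms $\mathrm{cost}_J(Y)$ of these epochs total at most $X$.

For every other epoch, take a route that is optimal up to the end of that epoch. Then $\mathrm{cost}_J(Y)\le2^j<X/\sqrt n$, so these terms total at most $2X/\sqrt n$.

By (2), $\sum_jB_j\le4\sqrt n\,X$. Summing (6), the expected cost of the frame is at most $\big(\sqrt{\delta/2}+\mathcal O(n^{23/2})\big)X$. Lemma 2(b) contributes a further factor $1+2/n$, which the error term absorbs. Finally, $n^{23/2}=\delta^{23/48}$. □

## Appendix D: Proof of Theorem 3

Moving from the final placement of one frame to the initial placement of the next requires at most $r$ copies. All of them can be made from the replica with the lowest out-network price. The algorithm therefore pays at most the sum of the minimized objectives, plus a constant.

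The restriction of an optimal schedule is a candidate in every frame. So this sum is at most $C_{OPT}+b$ plus $r$ times the sum of the optimal schedule's read prices at the cuts. By Lemma 2(a), the last quantity has expectation at most $(r/w)C_{OPT}$. □

## Appendix E: Proof of Theorems 4 and 5

We use the random workload of Section 6.1. A randomized algorithm is a mixture of deterministic ones, so it suffices to bound the expected cost of a deterministic algorithm. Additive constants become negligible as the number of phases grows.

**Theorem 4.** *Offline cost.* Keep the $r-1$ extra cold DCs throughout. Keep one replica in provider $h$, cold in idle steps and hot in busy steps. Each replica then pays at most $2/Q$ for storage in each step. A round costs at most
$$V+\frac{1+H}{\delta}+\frac{2r(k+2)}Q=2V+\frac1\delta+\frac{2r(k+2)}Q.\tag{7}$$
Changing provider between phases costs at most $H/\delta+1\le3$.

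*Online cost.* Say that a provider is *left* of $I_j$ if its index is below $\min I_j$, and *right* of $I_j$ if its index is above $\max I_j$. The prices give two facts.

(A) Over idle step $j$, storage costs at least 2 in every hot DC and in every cold DC left of $I_j$. So if the step costs less than 2, it contains a *witness slot*. In that slot the placement consists of cold DCs of $r$ distinct providers, none of them left of $I_j$.

(B) If all providers held during busy step $j$ are right of $I_j$, the step costs at least $2/k$. Indeed, let the step have $T$ slots. Each slot either uses a hot DC, with storage price at least $2/T$, or pays $HV/(kT)=2/(kT)$ for reads.

Call a copy between different providers a *switch*, and assign it to the slot it precedes. A switch costs at least 1. Without a switch, the set of providers held cannot gain a member.

Call a round *typical* if both of the following hold.

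1. No provider held just before the round lies in the interval of its first step.
2. If the first switch of the round occurs in a step $i$ other than the last, its destination provider is not in $I_{i+1}$.

The algorithm's actions through step $i$ are determined by the intervals up to $I_i$ and by earlier phases. Given these, $I_{i+1}$ is uniform among $k$ disjoint choices. So a round is typical with probability at least $1-(r+1)/k$.

We claim that a typical round costs at least $2(1-1/k)$. Suppose it costs less than 2. Then it has at most one switch, and both of its idle steps have witness slots. Let $j$ be a busy step that contains no switch. There are two cases.

- *No switch precedes step $j$ in the round.* The providers held in step $j$ were held in the first witness slot and also before the round. They are neither inside nor left of the first interval, so they are right of $I_j$.
- *The switch precedes step $j$.* The $r$ providers of the second witness slot must be held throughout step $j$, so they are the only ones held. By typicality they lie outside $I_j$. They are not left of the last interval, which is contained in $I_j$. So they are right of $I_j$.

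By (B), at least $k-1$ busy steps cost at least $2/k$ each. This proves the claim.

The expected online cost of a round is thus at least $2(1-1/k)(1-(r+1)/k)$. Compare this with (7), and let $Q$, $N$ and $k$ tend to infinity in that order. The optimal CR is at least
$$\frac2{2V+1/\delta}\ge\frac1V-\frac1{2V^2\delta}=\sqrt{\frac\delta2}-\frac14.$$

For a slot window $\ell$, begin every step with $\ell$ extra slots without reads. During step $i$ the window then reveals nothing about $I_{i+1}$, so the online bound is unchanged. All storage prices are at most $2/Q$, so the additional offline cost vanishes as $Q\to\infty$. □

**Theorem 5.** Begin every round with one extra slot of volume $w$. Before the round, the algorithm sees nothing beyond that slot. Condition 1 therefore holds with probability at least $1-r/k$.

The algorithm pays at least $w$ for the extra reads. When condition 1 holds, it pays at least 1 more. Either it makes a switch, or the round is typical and its steps cost at least $2(1-1/k)\ge1$.

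The offline schedule visits the hot DC of $h$ for the extra slot. In the limit, it pays $w+3V+2/\delta\le w+7/\sqrt\delta$ per round. □

## Appendix F: Proof of Theorem 6

**Upper bound.** Theorem 1 gives $\mathcal O(\sqrt\delta)$. For the other term we use [6, Theorem 1.2]. For a task system on $K\ge2$ points of a tree metric of depth two, it gives a randomized online algorithm whose expected cost is $\mathcal O(\log K)$ times the sum of the offline optimum and the diameter.

Take $\varepsilon=\theta=1$ and a uniformly random offset. Consider epoch $j$, and scale prices so that $2^j=1$. Group the DCs with $R(d)\le1$ and $m(d)\le1$ by their provider and by the two integers
$$\lceil\log\max\{R(d),1/\delta\}\rceil\quad\text{and}\quad\lceil\log\max\{O(d),1\}\rceil.$$
From each group keep a representative with the lowest storage price. There are at most $P(2+\log\delta)^2$ representatives.

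Join each representative to a node for its provider by an edge of length $R(d)$. Join that node to a root by an edge of length $m(d)$. Distances in this tree are at least the true migration costs, and the diameter is at most 4. During the epoch, run the algorithm of [6] on the representatives, treating each slot or part of a slot as a task.

We show that the offline optimum on this tree is $\mathcal O(1)$. Some route $Y$ covering the epoch has $L(Y)\le1$. By (1), the sum of $R(d)$ over its stays is at most 1, and so is the sum of $m(d)$ over its visits to providers. In particular, at most $\delta$ stays have $R(d)\ge1/\delta$.

Replace each maximal run of the other stays by a single stay in the DC of that run with the lowest storage price. This DC has $O(d)<1$. At most $2\delta+1$ stays remain. Now replace every DC by its representative. The resulting route satisfies the following bounds.

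- Its storage cost is at most 1.
- Its read price is at most $2\max\{O(d),1\}$ whenever $Y$ is in $d$, so its read cost is at most 4.
- The sum of $R(d)$ over its stays is at most $2(1+(2\delta+1)/\delta)\le8$.
- Its providers form a subsequence of those of $Y$, so the sum of $m(d)$ over its visits is at most 1.

Its cost on the tree is therefore $\mathcal O(1)$, and the argument of Lemma 1 removes any moves inside tasks. Leaving the last DC of the epoch costs at most 2.

In the original units, the epoch has expected cost $\mathcal O(\log(2P\log2\delta))\,2^j$. Inequality (2) and Lemma 2(b) complete the upper bound.

**Lower bound.** It suffices to prove the two bounds $\Omega(\min\{\sqrt\delta,\log P\})$ and $\Omega(\log\log\delta)$. Each is trivial when its argument is bounded.

For the first, use Section 6.1 with $r=1$, $k=8$ and $N=\lfloor(\log_8P)/10\rfloor$. This needs at most $P$ providers. By Appendix E, a phase costs at least $N$ online in expectation. For large $Q$, it costs at most $4N/\sqrt\delta+3$ offline.

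For the second, we write the instance of [7, Lemma 10] as a price list. Let $q$ be the largest power of two with $q^q\le\delta$. A single provider owns DCs $i=1,\dots,q$ with $R(i)=1$, $O(i)=q^i$ and $S(i)=q^{-i}$.

Each phase draws a hidden DC uniformly and halves its candidate interval $\log q$ times. In each step, let $a$ be the largest index in the lower half.

- If the hidden DC is in the lower half, present one slot of volume $q^{-a-1}$. This costs at least 1 in every DC $i>a$.
- Otherwise, present $q^a$ slots without reads. They cost at least 1 in every DC $i\le a$.

Wherever the algorithm is before the step, with probability $1/2$ it must pay at least 1, either by staying or by moving. The hidden DC costs at most $2/q$ per step, and reaching it costs at most 1. A phase thus costs at least $\frac12\log q$ online in expectation and at most 2 offline. The ratio is at least $\frac14\log q=\Omega(\log\log\delta)$. □
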